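\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\V}{\mathbb{V}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\tx}{\widetilde{x}}

\begin{document}

\title{Optimal Estimation of Two-Way Fixed Effects under Unrestricted Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether one estimator of the worker and firm effects in a two-way regression can be asymptotically as accurate as each member of any countable family of competitors, whatever the effects and however they sort on the network. With Gaussian errors and bounded effects, this is possible if and only if the network has no macroscopic bottleneck. No regularity is required of the competitors. The construction uses ridge regression with a vanishing penalty to extract an independent validation sample while leaving the law of the data almost unchanged. On the giant component of a sparse random network, $\exp(o(\sqrt n))$ competitors can be matched, and the order $\sqrt n$ is sharp. A single estimator then attains the full Bayes risk in every degree-corrected block model, without knowing the distribution of the effects or the pattern of sorting. Under moderate positive sorting, the Bayes risk is attained in polynomial time and has a deterministic limit.
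\end{abstract}

\section{Introduction}

Consider the two-way fixed effect model
\[
y_{ijs}=\mu_i+\phi_j+u_{ijs},\quad i\in\{1,\dots,n\},\ j\in\{1,\dots,p\},\ s\in\{1,\dots,d_{ij}\},
\]
in which worker $i$ is observed $d_{ij}$ times at firm $j$ and $y_{ijs}$ is a log wage (\citet{AKM}). In a short panel, each worker meets only a few firms. Individual effects then cannot be estimated consistently, and different estimators have different mean square errors even in the limit. Moreover, workers do not meet firms at random. The effects are treated as fixed precisely because their relation to the network, or sorting, is unknown.

Which estimator should one use? OLS is imprecise when the network is weakly connected (\citet{JW}). \citet{HR} propose ridge regression. They obtain deterministic equivalents for its bias and variance in a block model with growing penalties, and leave the optimal penalty for future work. But ridge is one candidate among many. One could also shrink towards the means of estimated communities, group firms into classes, or compute a posterior mean under a model of matching. The best choice depends on the unknown effects. Goodness of fit is a poor guide, because it is blind to an error in $\mu_i$ that is offset by an error in $\phi_j$.

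The closest result is that of \citet{CHS}. They consider a four-parameter class of linear shrinkage estimators, which contains ridge, and show that an unbiased risk estimate finds its best member under conditions on the small eigenvalues of the Laplacian. They describe a nonparametric treatment of the two sets of effects in the presence of matching as an open question. \citet{BMW} study linear shrinkage of cell means in denser layouts. Nonparametric results for dependent observations, such as those of \citet{HZ}, assume identically distributed effects and use as a benchmark an oracle that treats one coordinate at a time.

This paper removes the restriction on the class of estimators and the restriction on sorting. Our main result (Theorems \ref{thm:oracle} and \ref{thm:iff}) is that any countable family of estimators, however irregular, is matched asymptotically by a single estimator, uniformly over the fixed effects, if and only if an index $\omega(1)$ of the network tends to zero. The index ignores the many small bottlenecks of sparse graphs (\citet{ZR}) and detects only those that separate positive fractions of the nodes. The same condition is necessary and sufficient for matching an oracle who knows the effects and picks the best function of each node's neighborhood. This is a network version of the compound decision problem of \citet{Robbins}; \citet{DUDE} use a similar benchmark for sequences.

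We then let the network depend on the effects. We show that the giant component satisfies the condition, and that one estimator attains the Bayes risk in all degree-corrected block models at once (Theorem \ref{thm:bayes}). That estimator need not be tractable. When sorting is positive and not too strong, we prove that the posterior mean is itself asymptotically a local function of the data, so that a polynomial time estimator is fully efficient (Theorem \ref{thm:positive}). Optimality of local rules was known for amenable graphs with side information (\citet{EM}) and for the symmetric two-community block model with side information (\citet{YP}). It can fail on random graphs (\citet{EM}).

The main obstacle is that the competitors must be computed and compared on the same data. Stein's formula handles affine or Lipschitz estimators (\citet{LB}, \citet{DS}, \citet{BZ}). Adding and subtracting artificial noise handles general ones, but only evaluates them at a higher noise level (\citet{Nemirovski}, \citet{OLT}). These results concern the fitted values and not the effects. We use the ridge matrix to rotate the data together with artificial noise. This produces a copy of the data that is almost exact in total variation, and an independent direct measurement of the effects. The observation that such a gain can be almost free is in the spirit of sample amplification (\citet{AGSV}). Other borrowed tools are credited where they are used.

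Section \ref{sec:model} introduces the index and the ridge construction. Section \ref{sec:fixed} treats a given network. Section \ref{sec:network} describes the random network, and Section \ref{sec:sorting} develops the asymptotic theory under sorting. All proofs are collected in the Appendix.

\section{The two-way fixed effect model}\label{sec:model}

Stack the $N=\sum_{i,j}d_{ij}$ observations as
\[
Y=X\beta+U,\quad X=(W,F),\quad \beta=(\mu^\top,\phi^\top)^\top,\quad U\sim\mathcal N(0,\sigma^2I_N),
\]
where $W$ and $F$ contain the worker and firm dummies and $\sigma>0$ is known (see Remark \ref{rk:sigma}). The network has $m=n+p$ nodes and one edge for each observation. We take it to be connected, and write $d_v$ for the degree of node $v$. The effects are bounded, and units are chosen so that $\beta\in\mathcal B=[-1,1]^m$. They may depend on the network in any way.

\subsection{Loss and bottlenecks}

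Let $\iota=(\mathbf 1_n^\top,-\mathbf 1_p^\top)^\top$. Since $X\iota=0$, errors are measured up to a multiple of $\iota$:
\[
|b|^2=\frac1m\min_{c\in\mathbb R}\|b-c\iota\|^2,\qquad \Risk(\hb,\beta)=\E_\beta|\hb-\beta|^2 .
\]
Replacing an estimate by a nearest point of $\mathcal B$ for the seminorm $|\cdot|$ never increases its loss. We therefore assume that estimators take values in $\mathcal B$, so that the loss is at most 4.

Define the \emph{bottleneck index}
\[
\omega(t)=\max\left\{|b|^2:\ b\in\mathcal B,\ \|Xb\|^2\le\sigma^2t\right\}.
\]
Thus $\omega(1)$ is the size of the largest bounded change in the effects that the whole sample cannot reliably detect.

\begin{lemma}\label{lem:index}
(i) For $c\ge1$, $\omega(t)\le\omega(ct)\le c\,\omega(t)$. Also, $\omega(t)\le\sigma^2t/(m\lambda_2)$, where $\lambda_2$ is the second smallest eigenvalue of $X^\top X$.
(ii) If $\|X(\beta-\beta')\|\le\sigma$, every estimator satisfies $\Risk(\hb,\beta)+\Risk(\hb,\beta')\ge0.3\,|\beta-\beta'|^2$.
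\end{lemma}

Hence $\omega(1)\to0$ as soon as $m\lambda_2\to\infty$, however many eigenvalues are small. This holds on a three-dimensional grid. The index stays away from zero on a square grid, and on two equally large markets joined by a bounded number of observations.

\subsection{The ridge estimator}

Fix $t>0$ and $0<h\le16t$. Let $AY$ be the ridge estimator with
\[
A=(X^\top X+\lambda I_m)^{-1}X^\top,\qquad\lambda=4\sigma^2t/m .
\]
Put $a=\sigma\sqrt{h/m}$, draw $Z\sim\mathcal N(0,\sigma^2I_m)$ independently of the data, and define
\begin{equation}\label{eq:split}
Y'=(I_N-a^2A^\top A)^{1/2}Y-aA^\top Z,\qquad
\tb=AY+a^{-1}(I_m-a^2AA^\top)^{1/2}Z .
\end{equation}

\begin{lemma}\label{lem:split}
The square roots in \eqref{eq:split} exist. For every $\beta\in\mathcal B$, with $\bar\beta=AX\beta$:
(i) $|\bar\beta-\beta|^2\le\omega(t)$;
(ii) $\tb\sim\mathcal N(\bar\beta,(m/h)I_m)$, and $\tb$ is independent of $Y'$;
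(iii) the total variation distance between the laws of $Y'$ and $Y$ is at most $h/(10\sqrt t)$.
\end{lemma}

If $1\ll h\ll\sqrt t$, no procedure can tell $Y'$ from a true sample. Yet $\tb$ measures the average product of $\bar\beta$ with any bounded function of $Y'$, with an error of order $h^{-1/2}$.

\section{Optimal estimation on a given network}\label{sec:fixed}

\subsection{An oracle inequality for arbitrary estimators}

Let $\hb^1,\dots,\hb^J$, $J\ge2$, be any measurable functions of $Y$. They may depend on the network. Take $h=3t^{1/4}\sqrt{\ln J}$ in \eqref{eq:split}, and set
\begin{equation}\label{eq:agg}
\hb=\sum_{k=1}^Jw_k\hb^k(Y'),\qquad w_k\propto\exp\left(-\frac h4\,|\tb-\hb^k(Y')|^2\right),\qquad\sum_kw_k=1 .
\end{equation}

\begin{theorem}\label{thm:oracle}
For every network, every $t\ge\max(1,\ln^2J)$ and every $\beta\in\mathcal B$,
\[
\Risk(\hb,\beta)\le\min_{k\le J}\Risk(\hb^k,\beta)+3\left(\frac{\ln^2J}{t}\right)^{1/4}+4\sqrt{\omega(t)} .
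\]
\end{theorem}

\begin{remark}
The risks on the right are those of the competitors applied to the original sample. For example, the list may hold ridge estimators on a grid of worker and firm penalties, together with clustering and Bayesian procedures. Averaging $\hb$ over $Z$ removes the randomization and does not increase the risk.
\end{remark}

\begin{remark}\label{rk:sigma}
If $m\to\infty$ and $N/m$ stays above a constant larger than one, $\sigma^2$ can be replaced by the unbiased OLS estimate $\widehat\sigma^2=\varrho\sigma^2$. The map \eqref{eq:split} leaves the OLS residuals unchanged. Given these residuals, compare the law of $(Y',\tb)$ with the Gaussian law that has the same mean and the covariance that Lemma \ref{lem:split} requires. Their relative entropy is
\[
\tfrac12(\varrho+\varrho^{-1}-2)\,a^2\operatorname{tr}(AA^\top)\le(\varrho+\varrho^{-1}-2)\frac{mh}{32t}=O_P(h/t).
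\]
The bounds (i) and (iii) of the lemma change by factors that tend to one. So the excess risk still vanishes whenever the remainder in the theorem does.
\end{remark}

With bounded degrees, $\omega(t)\to0$ forces $t=o(m)$, so the theorem allows at most $\ln J=o(\sqrt m)$. One might expect $\ln J=o(m)$, as in classical aggregation. The next result shows that the smaller order is unavoidable.

\begin{theorem}\label{thm:lower}
Suppose that $\sum_vd_v^2\le Cm$. There are positive constants $c,c'$, depending only on $C$ and $\sigma$, with the following property. For all large $m$ there is a list of estimators with $\ln J\le c'\sqrt m$ such that every estimator $\hb$ satisfies
\[
\sup_{\beta\in\mathcal B}\Big[\Risk(\hb,\beta)-\min_{k\le J}\Risk(\hb^k,\beta)\Big]\ge c .
\]
\end{theorem}

\subsection{A necessary and sufficient condition}

Consider a sequence of connected networks with $m\to\infty$. An estimator is now a sequence, with one term for each network. Say that $\hb$ \emph{matches} $\hb'$ if
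\[
\limsup_{m\to\infty}\ \sup_{\beta\in\mathcal B}\big[\Risk(\hb,\beta)-\Risk(\hb',\beta)\big]\le0 .
\]

The \emph{ball} of radius $R$ around $v$ consists of the observations incident to nodes at distance less than $R$ from $v$, with their endpoints and wages. A \emph{local rule} of radius $R$ estimates each $\beta_v$ by applying the same measurable function, with values in $[-1,1]$, to the ball around $v$. The function sees the root and can tell workers from firms, but does not see their names. Let $\Risk_R(\beta)$ be the infimum of $\Risk(g,\beta)$ over all such rules $g$. The best rule can exploit any local relation between the effects and the network.

Degrees are \emph{uniformly integrable} if $m^{-1}\sum_vd_v\mathbf 1\{d_v>d\}\to0$ as $d\to\infty$, uniformly along the sequence.

\begin{theorem}\label{thm:iff}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\omega(1)\to0$.
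\item[(b)] For any two estimators, there is an estimator that matches both.
\item[(c)] For any countable family of estimators, there is an estimator that matches every member.
\end{enumerate}
If degrees are uniformly integrable, they are also equivalent to:
\begin{enumerate}
\item[(d)] There is an estimator $\hb^{\rm loc}$ such that, for every $R$,
\[
\limsup_{m\to\infty}\ \sup_{\beta\in\mathcal B}\big[\Risk(\hb^{\rm loc},\beta)-\Risk_R(\beta)\big]\le0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The estimators that can be described by a finite computer program form a countable family. Under (a), one estimator is therefore asymptotically as good as each of them, at all values of the effects. When (a) fails, the proof exhibits a wage gap between regions that can be attributed entirely to workers or entirely to firms. Simple local averages recover the effects in each case, but the data cannot reliably tell which case holds.
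\end{remark}

The estimator in (d) is explicit. For positive integers $R,K,q$, a \emph{table rule} is a local rule of radius $R$ with three properties. It returns 0 unless the ball has at most $K$ observations, all with wages in $[-K,K)$. It depends on each wage $y$ only through $\lfloor qy\rfloor$. Its values are multiples of $1/q$. There are finitely many table rules for each $(R,K,q)$, and we fix an enumeration of them all.

Let $\hb^{\rm loc}$ be \eqref{eq:agg} applied to the first $J$ table rules. Here $t\to\infty$ is such that $\omega(t)\to0$, and $J\le t$ tends to infinity slowly enough that the $J$ rules can be evaluated in time polynomial in $N$. The estimator then requires polynomially many arithmetic operations.

\section{A latent type model for the network}\label{sec:network}

To compare with the best of all estimators, we need a joint law for the network and the effects. The estimators will not use this law.

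\paragraph{Node types.}
There are $n$ workers and $p$ firms, with $p/n\to\gamma\in(0,\infty)$. They draw independent unobserved types $z_i\sim G_w$ and $z_j\sim G_f$ in a compact metric space. Each effect is a continuous function of the type, with values in $[-1,1]$.

\paragraph{Network.}
Given the types, the $d_{ij}$ are independent Poisson variables with means $\kappa(z_i,z_j)/n$, where $\kappa$ is continuous and positive. Expected degrees are thus bounded. Wages are generated as in Section \ref{sec:model}.

We speak of a \emph{degree-corrected block model} (\citet{KN}) when a type consists of one of finitely many communities, a degree parameter $\theta$ in a compact subset of $(0,\infty)$, and the effect, with
\[
\kappa=\theta_i\theta_j\,C_{k_i\ell_j}(\mu_i,\phi_j).
\]
Here $k_i$ and $\ell_j$ are the communities, the functions $C_{k\ell}$ are positive and twice continuously differentiable on $[-1,1]^2$, and $\theta$ is independent of the effect given the community. All distributions are otherwise arbitrary. Constant functions $C_{k\ell}$ give the specification of \citet{HR}, with Poisson links and bounded effects and degree parameters.

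\paragraph{Estimation sample.}
The network looks locally like a random tree $\mathcal T$. Its root $o$ is a worker with probability $1/(1+\gamma)$ and a firm otherwise, with type drawn from $G_w$ or $G_f$. The children of a worker of type $z$ form a Poisson process with intensity $\gamma\kappa(z,z')G_f(dz')$. Those of a firm of type $z'$ have intensity $\kappa(z,z')G_w(dz)$. Every edge carries a wage. Conditioning on $\mathcal T$ means observing its shape, the side of its root and its wages.

We assume that $\mathcal T$ is infinite with probability $\rho>0$. As is customary, the effects are estimated on the largest connected component. From now on $m$, $N$, $X$, $\omega$ and $|\cdot|$ refer to that component.

\begin{lemma}\label{lem:giant}
In probability, $m/(n+p)\to\rho$, and $\omega(t_n)\to0$ for every sequence $t_n=o(n)$. There is a constant $C$ such that $\sum_vd_v^2\le Cm$ with probability tending to one.
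\end{lemma}

\begin{remark}
Take $t=\sqrt n\ln J$ in Theorem \ref{thm:oracle}. On the giant component, the best member of any list with $\ln J=o(\sqrt n)$ is then matched. By Theorem \ref{thm:lower}, this fails for some list with $\ln J=O(\sqrt n)$.
\end{remark}

\section{Asymptotic theory under sorting}\label{sec:sorting}

Let $D$ denote all the data, including the small components. Let $\Risk_n(\hb)=\E|\hb-\beta|^2$, where the expectation is over types, network and errors. An oracle who knows the model achieves the Bayes risk
\[
\Risk_n^*(\sigma)=\E\,|\E(\beta\mid D)-\beta|^2 ,
\]
and no estimator does better.

\subsection{Unrestricted sorting}

\begin{theorem}\label{thm:bayes}
There is an estimator $\hb$, depending only on the data and on $\sigma$, with the following properties.
\begin{enumerate}
\item[(i)] In every latent type model, $\limsup_n[\Risk_n(\hb)-\Risk_n^*(\sigma')]\le0$ for all $\sigma'>\sigma$.
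\item[(ii)] In every degree-corrected block model, $\Risk_n(\hb)-\Risk_n^*(\sigma)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The number of communities is unknown, and the communities need not be detectable. Part (ii) does not require the Bayes risk to converge or to be continuous in the parameters, so it also holds at a phase transition. The estimator involves posterior means, and we make no claim about its cost.
\end{remark}

\subsection{Positive sorting}

Now let the type be the effect itself, so that $G_w$ and $G_f$ are arbitrary laws on $[-1,1]$. Suppose that $\kappa$ is positive and twice continuously differentiable on $[-1,1]^2$, with
\begin{equation}\label{eq:pos}
\frac{\partial^2\kappa}{\partial\mu\,\partial\phi}\ge0,\qquad\frac{\partial^2\ln\kappa}{\partial\mu\,\partial\phi}\le\frac1{\sigma^2}.
\end{equation}
An example is $\kappa=c\,e^{\eta\mu\phi}$ with $0\le\eta\le\min(1,\sigma^{-2})$.

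\begin{theorem}\label{thm:positive}
Under \eqref{eq:pos}, the polynomial time estimator $\hb^{\rm loc}$ with $t=\sqrt m$ satisfies
\[
\lim_n\Risk_n(\hb^{\rm loc})=\lim_n\Risk_n^*(\sigma)=\E\big[\V(\beta_o\mid\mathcal T)\ \big|\ \mathcal T\text{ is infinite}\big].
\]
\end{theorem}

\begin{remark}
Given a wage, a higher worker effect suggests a lower firm effect. The existence of the match points the other way, and the second condition in \eqref{eq:pos} says that the wage prevails. By the first condition, the absence of a match points the same way as a wage. After the sign of the firm effects is changed, all posterior dependence is therefore positive. The proof uses only this order structure, and needs no shape restriction on $G_w$ and $G_f$.
\end{remark}

\section{Conclusion}

In the Gaussian two-way model, the choice among estimators of the fixed effects can be left to the data exactly when the network has no macroscopic bottleneck. This needs no model of sorting, and it holds on the giant component of a sparse network. Ridge regression with a vanishing penalty is the device that makes the comparison possible.

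The arguments rely on Gaussian errors and bounded effects. The condition on the network and the order $\sqrt n$ for $\ln J$ are sharp, but we do not claim that the exponents in Theorem \ref{thm:oracle} are. Table rules establish feasibility in polynomial time; an application would use a shorter list of candidates.

\appendix
\section{Proofs}

We repeatedly use the fact that the total variation distance between $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ is at most $\|x-x'\|/(\sigma\sqrt{2\pi})$. Relative entropy is denoted by $\KL$.

\subsection{Proof of Lemma \ref{lem:index}}

If $b$ is feasible for $\omega(ct)$, then $b/\sqrt c$ is feasible for $\omega(t)$. Also, $\|Xb\|^2\ge\lambda_2m|b|^2$. This gives (i). For (ii), integrate $|\hb-\beta|^2+|\hb-\beta'|^2\ge|\beta-\beta'|^2/2$ against the minimum of the two densities of $Y$. That minimum has mass at least $1-1/\sqrt{2\pi}>0.6$.

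\subsection{Proof of Lemma \ref{lem:split}}

The singular values of $A$ have the form $x/(x^2+\lambda)$. Hence
\[
\|A\|\le\frac1{2\sqrt\lambda}=\frac1{4\sigma}\sqrt{\frac mt},\qquad a^2\|A\|^2\le\frac h{16t}\le1 .
\]

(i) Let $b=\beta-\bar\beta=\lambda(X^\top X+\lambda I)^{-1}\beta$ and $\Sigma=\operatorname{diag}(\iota)$. The matrix $L=\Sigma X^\top X\Sigma$ is the Laplacian of the network, and $f=\Sigma b$ solves $Lf+\lambda f=\lambda\Sigma\beta$. At a node $v$ where $f$ is largest, $(Lf)_v\ge0$, so $f_v\le1$. The same argument applies to $-f$, so $b\in\mathcal B$. Moreover,
$\|Xb\|^2=\lambda^2\|A^\top\beta\|^2\le\lambda m/4=\sigma^2t$. Thus $|b|^2\le\omega(t)$.

(ii) The vector $(Y',a\tb)$ is the image of $(Y,Z)$ under the Halmos dilation of $aA$,
\[
\begin{pmatrix}(I-a^2A^\top A)^{1/2}&-aA^\top\\ aA&(I-a^2AA^\top)^{1/2}\end{pmatrix}.
\]
This matrix is orthogonal because $(I-a^2A^\top A)^{1/2}A^\top=A^\top(I-a^2AA^\top)^{1/2}$. So $(Y',a\tb)$ is Gaussian with covariance $\sigma^2I$. Finally, $\E\tb=\bar\beta$ and $\sigma^2/a^2=m/h$.

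(iii) Since $1-\sqrt{1-x}\le x$ on $[0,1]$ and $\|\bar\beta\|\le\|\beta\|\le\sqrt m$,
\[
\|\E Y'-X\beta\|\le a^2\|A^\top AX\beta\|\le a^2\|A\|\sqrt m\le\frac{\sigma h}{4\sqrt t}.
\]
The claim follows from $4\sqrt{2\pi}>10$.

\subsection{Proof of Theorem \ref{thm:oracle}}

We have $h\le3\sqrt t\le16t$, so Lemma \ref{lem:split} applies. Condition on $Y'$. Let $f_k,f,z,z_0$ be the projections of $\hb^k(Y'),\hb,\tb,\bar\beta$ on the orthogonal complement of $\iota$. The $f_k$ are fixed, and $z\sim\mathcal N(z_0,s^2I)$ on that space, with $s^2=m/h$. The weights are $w_k\propto\exp(-\|z-f_k\|^2/(4s^2))$.

We follow the computation of \citet{LB}. The divergence of $f$ with respect to $z$ is $\sum_kw_k\|f_k-f\|^2/(2s^2)$. By Stein's formula,
\[
\E\|f-z_0\|^2+(m-1)s^2=\E\Big[\|f-z\|^2+\sum_kw_k\|f_k-f\|^2\Big]=\E\sum_kw_k\|f_k-z\|^2 .
\]
For any $l$,
\[
\sum_kw_k\|f_k-z\|^2-\|f_l-z\|^2=4s^2\Big(\ln w_l-\sum_kw_k\ln w_k\Big)\le4s^2\ln J ,
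\]
and $\E\|f_l-z\|^2=\|f_l-z_0\|^2+(m-1)s^2$. Dividing by $m$ gives
\[
\E\big(|\hb-\bar\beta|^2-|\hb^l(Y')-\bar\beta|^2\ \big|\ Y'\big)\le4\ln J/h .
\]

Replacing $\bar\beta$ by $\beta$ changes the difference on the left by at most $2|\hb-\hb^l(Y')|\,|\bar\beta-\beta|\le4\sqrt{\omega(t)}$. The loss lies in $[0,4]$, so Lemma \ref{lem:split}(iii) gives
\[
\E|\hb^l(Y')-\beta|^2\le\Risk(\hb^l,\beta)+0.4h/\sqrt t .
\]
It remains to note that $4\ln J/h+0.4h/\sqrt t=(4/3+6/5)(\ln^2J/t)^{1/4}$.

\subsection{Proof of Theorem \ref{thm:lower}}

We use random coding with threshold decoding (\citet{Shannon}). The Jensen step below is modeled on \citet{YAG}. Constants $c_1,c_2$ depend only on $C$ and $\sigma$.

Let $\pi$ be uniform on $\{-1,1\}^m$, and let $\Lambda(b,y)=\ln[p(y\mid b)/\int p(y\mid b')\pi(db')]$, where $p(\cdot\mid b)$ is the density of $Y$. For $\beta\sim\pi$,
\[
\Lambda(\beta,Y)=-\ln\int\exp\left(\frac{U^\top X(b-\beta)}{\sigma^2}-\frac{\|X(b-\beta)\|^2}{2\sigma^2}\right)\pi(db).
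\]
This is $4/\sigma^2$-Lipschitz in each error $u_e$. Changing $\beta_v$ changes it by at most $\sum_{e\ni v}(2|u_e|+8)/\sigma^2$. By the Efron--Stein inequality, its variance is at most $c_1m$. If $I$ denotes its mean, then for any $K>0$,
\[
\Pr\{|\Lambda(\beta,Y)-I|>K\sqrt m\}\le\epsilon:=c_1/K^2 .
\]

Let $r$ be the Bayes risk under $\pi$. At least half of the nodes have $d_v^2\le2C$. Even when all other effects are known, $\beta_v$ is only observed with Gaussian noise of variance $\sigma^2/d_v$. Hence
\[
r=\frac1m\sum_v\E\V(\beta_v\mid Y)-\E\V(\iota^\top\beta/m\mid Y)\ge c_2-\frac1m,\qquad c_2>0 .
\]

Draw $M=JM_0$ independent vectors $b_1,\dots,b_M$ from $\pi$, where $M_0=\lceil e^{I-2K\sqrt m}\rceil$ and $J=\lceil2e^{3K\sqrt m}\rceil$. Divide them into $J$ blocks of size $M_0$, and let $\beta$ be one of the $M$ vectors, chosen uniformly.

The estimator $\hb^k$ returns the first vector $b$ of block $k$ with $\Lambda(b,Y)\ge I-K\sqrt m$, and 0 if there is none. A vector $b\sim\pi$ independent of $Y$ has $\E(e^{\Lambda(b,Y)}\mid Y)=1$. By Markov's inequality, the estimator of the correct block misses $\beta$ with probability at most $\epsilon+e^{-K\sqrt m}$. Therefore
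\[
\E\min_k\Risk(\hb^k,\beta)\le4\epsilon+4e^{-K\sqrt m}.
\]

Given the $M$ vectors, the Bayes risk is half the expected squared distance between $\beta$ and a posterior draw. By symmetry we may take $\beta=b_1$. With $\Lambda_l=\Lambda(b_l,Y)$, the expected Bayes risk is
\[
\frac{M-1}2\E\frac{e^{\Lambda_2}|b_1-b_2|^2}{\sum_le^{\Lambda_l}}\ \ge\ \frac{M-1}2\E\frac{e^{\Lambda_2}|b_1-b_2|^2}{e^{\Lambda_1}+e^{\Lambda_2}+M-2},
\]
by Jensen's inequality in $b_3,\dots,b_M$. The factor $e^{\Lambda_2}$ is a change of measure that makes $b_1$ and $b_2$ conditionally independent draws from the posterior under $\pi$. Under this measure, $\E|b_1-b_2|^2=2r$, and both $e^{\Lambda_1}$ and $e^{\Lambda_2}$ are at most $M/2$ with probability at least $1-2\epsilon$. The expected Bayes risk is thus at least $(2r-8\epsilon)/4$.

Choose $K$ so that $\epsilon\le c_2/48$. For large $m$, some realization of the $M$ vectors has a Bayes risk that exceeds the average of $\min_k\Risk(\hb^k,\beta)$ by at least $c_2/4$. This proves the theorem.

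\subsection{Proof of Theorem \ref{thm:iff}}

Under (a), take $t=\omega(1)^{-1/2}$, so that $t\to\infty$ and $\omega(t)\le\omega(1)^{1/2}\to0$. Theorem \ref{thm:oracle}, applied to the first $\max(2,\lfloor t\rfloor)$ members of the family, gives (c). Clearly (c) implies (b). If (b) holds, apply it to the constant estimators $0$ and $b$, where $b$ attains $\omega(1)$. The matching estimator has vanishing risk at both points, and Lemma \ref{lem:index}(ii) gives (a).

Now assume uniformly integrable degrees. For each $\epsilon>0$ there is $\delta>0$ such that any $\delta m$ nodes have at most $\epsilon m$ neighbors. Iterating this gives two facts for fixed $R$. First, only $o(m)$ nodes lie within distance $R$ of a set of $o(m)$ nodes. Second, the fraction of balls with more than $K$ observations tends to zero as $K\to\infty$, uniformly in $m$, because few nodes are near a node of large degree.

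\subsubsection*{(a) implies (d)}

Fix $R$ and $\epsilon>0$. Call a ball regular if it has at most $K$ observations, all with wages in $[-K,K)$. Choose $K$ so that the expected fraction of irregular balls is at most $\epsilon$ for all $m$ and $\beta$. Partition the wage vectors of regular balls into grid cubes of side $1/q$. On each cube the density of the wages varies by a factor of at most $\exp(K(K+2)/(\sigma^2q))$. Choose $q\ge1/\epsilon$ so that this factor is at most $1+\epsilon$. The conditional law on each cube is then within $\epsilon$ of uniform in total variation.

Given a local rule $g$, let $\bar g$ be the table rule obtained by averaging $g$ uniformly over each cube and rounding to a multiple of $1/q$. For $|c|\le2$, all the squared errors $(g_v-\beta_v-c\iota_v)^2$ are at most 16. By Jensen's inequality on each cube,
\[
\Risk(\bar g,\beta)\le\frac1m\E\|\bar g-\beta-c\iota\|^2\le\frac1m\E\|g-\beta-c\iota\|^2+40\epsilon .
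\]
Take $c=\E\,\iota^\top(g-\beta)/m$. The first term on the right is then $\Risk(g,\beta)+\V(\iota^\top g/m)$. The variance is at most the fraction of pairs of nodes within distance $2R$ of each other, which tends to zero.

Thus, uniformly in $\beta$, one of finitely many table rules has risk at most $\Risk_R(\beta)+40\epsilon+o(1)$. All these rules eventually belong to the list that defines $\hb^{\rm loc}$. Theorem \ref{thm:oracle} gives (d).

\subsubsection*{(d) implies (a)}

Let $b=(b_w,b_f)$ attain $\omega(1)$, and let $f=\Sigma b$. Then $\sum_{i,j}d_{ij}(f_i-f_j)^2\le\sigma^2$. Put $\beta^+=(b_w,0)$ and $\beta^-=(0,-b_f)$, so that $\beta^+-\beta^-=b$. The mean wage of the match $(i,j)$ is $f_i$ under $\beta^+$ and $f_j$ under $\beta^-$.

Let $g^+$ assign 0 to each firm, and to each worker the average wage in its ball of radius $R$, truncated to $[-1,1]$. For $\eta>0$, at most $\sigma^2/\eta^2$ edges have $|f_i-f_j|>\eta$, and only $o(m)$ balls contain such an edge. In any other ball, the average wage estimates $f_v$ with bias at most $R\eta$. Its variance is at most $\sigma^2/R$, since a ball in a connected network with $m>R$ has at least $R$ edges. As $\eta$ is arbitrary, $\limsup_m\Risk(g^+,\beta^+)\le\sigma^2/R$.

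Exchanging workers and firms gives the same bound at $\beta^-$. As $R$ is arbitrary, (d) implies that $\hb^{\rm loc}$ has vanishing risk at both $\beta^+$ and $\beta^-$. Lemma \ref{lem:index}(ii) gives $\omega(1)\to0$.

\subsection{Proof of Lemma \ref{lem:giant}}

The simple graph underlying the network is an inhomogeneous random graph with a bounded, continuous and irreducible kernel. We use three results of \citet[Theorems 3.1, 3.6 and 3.9]{BJR}. The largest component has $(\rho+o_P(1))(n+p)$ nodes. The second largest has $o_P(n)$ nodes. For each $\epsilon>0$ there is $\delta>0$ such that, with probability tending to one, every graph obtained by deleting at most $\delta n$ edges still has a component with at least $(\rho-\epsilon)(n+p)$ nodes.

On each side of the network, the degrees are dominated by independent Poisson variables with a bounded mean. The law of large numbers gives the bound on $\sum_vd_v^2$, and hence $N\le Cm$.

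Fix $\eta>0$ and $0<\epsilon<\rho/2$, and work on the intersection of these events. Let $b$ attain $\omega(t_n)$ and let $f=\Sigma b$. By the Cauchy--Schwarz inequality,
\[
\sum_{i,j}d_{ij}|f_i-f_j|\le\sigma\sqrt{Nt_n}=o(n),
\]
where the sum is over the largest component. Partition the line into intervals of length $\eta$ with a uniform random shift. An edge has its two values in different intervals with probability at most $|f_i-f_j|/\eta$. For some shift there are thus fewer than $\delta n$ such edges. Delete them.

A component with at least $(\rho-\epsilon)(n+p)$ nodes remains. It lies inside the original largest component, and $f$ varies by at most $\eta$ on it. Therefore $|b|^2\le\eta^2+4\epsilon/\rho+o_P(1)$. As $\eta$ and $\epsilon$ are arbitrary, the lemma follows.

\subsection{Proof of Theorem \ref{thm:bayes}}

Let $P$ be the true model and $P^D$ the law of the data under it. Constants may depend on $P$ and $\sigma$.

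\subsubsection*{A mixture that approximates every model}

Let $P'$ be a model with finitely many types, and let $z\mapsto z'$ map true types to these. Suppose that the map changes $\kappa$ and the effects by at most $\eta\le\frac12\min\kappa$. Suppose also that, on each side, the true law of $z'$ has relative entropy at most $\eta^2$ with respect to its law under $P'$.

Given the types, the data on the pair $(i,j)$ have relative entropy at most
\[
\frac1n\Big(\kappa\ln\frac{\kappa}{\kappa'}-\kappa+\kappa'\Big)+\frac\kappa n\,\frac{(2\eta)^2}{2\sigma^2}=O(\eta^2/n).
\]
The chain rule for the joint law of the rounded types and the data, together with convexity, gives
\begin{equation}\label{eq:approx}
\KL(P^D\,\|\,P'^D)=O(n\eta^2).
\end{equation}

We define a countable mixture $Q$ of models. Half of its mass is spread, with positive weights, over all models with finitely many types and rational parameters. By compactness and continuity, for each $\eta$ one of these satisfies the conditions above.

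For the other half, let $K,q$ be positive integers. Consider block models with at most $K$ communities, $\theta\in[1/K,K]$, and functions $C_{k\ell}\ge1/K$ of $C^2$ norm at most $K$. Approximate such a model as follows, with constants depending on $K$.
\begin{itemize}
\item Round $\theta$ and the effects to grids of mesh at most $1/q$ with $O(q)$ points.
\item Replace each $C_{k\ell}$ by an element of a $1/q$-net of this class for the uniform norm. There is such a net with $e^{O(q)}$ elements (\citet{KT}).
\item Consider the law of the community and, within each community, the laws of the rounded $\theta$ and of the rounded effect. Replace each of these probability vectors $(\pi_l)$ by the one proportional to $(\lceil q^3\pi_l\rceil)$. The ratio of an old probability to the new one is at most $1+O(q^{-2})$.
\end{itemize}
The resulting models form a finite set $\mathcal M_{K,q}$ with $\ln|\mathcal M_{K,q}|=O(q\ln(2q))$, and \eqref{eq:approx} holds with $\eta=O(1/q)$. Give each of them the weight $2^{-K-q-1}/|\mathcal M_{K,q}|$.

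If $P'$ has weight $w$ in $Q$, then $\Delta_n:=\KL(P^D\|Q^D)\le\KL(P^D\|P'^D)+\ln(1/w)$. Hence $\Delta_n=o(n)$ in every latent type model. In a block model, $q=\lceil n^{1/3}\rceil$ gives $\Delta_n=O(n^{1/3}\ln n)$.

\subsubsection*{From relative entropy to risk}

Let $X_0$ be the design matrix of the whole network. For $s\in(0,1]$, let $Y_s=\sqrt s\,Y+\sqrt{1-s}\,Z'$, where $Y$ now holds all wages and $Z'\sim\mathcal N(0,\sigma^2I)$ is independent. Given the network and the effects, $Y_s\sim\mathcal N(\sqrt sX_0\beta,\sigma^2I)$. Let $\beta_s^P$ and $\beta_s^Q$ be the posterior means given the network and $Y_s$, under $P$ and under $Q$. The first has risk $\Risk_n^*(\sigma/\sqrt s)$.

We use the mismatched estimation formula of \citet{Verdu}. For a bounded signal observed in standard Gaussian noise, the relative entropy between the laws of the observation under two priors is half the integral, over all lower signal-to-noise ratios, of the expected squared distance between the two posterior means. Applying it to $X_0\beta/\sigma$, conditionally on the network, gives
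\begin{equation}\label{eq:verdu}
\int_0^1\E_P\|X_0(\beta_s^Q-\beta_s^P)\|^2\,ds\le2\sigma^2\Delta_n .
\end{equation}

For $0<\delta\le1/2$, let $\hb_\delta$ be $\beta_s^Q$ restricted to the largest component, with $s$ uniform on $[1-\delta,1]$. Suppose that $\Delta_n/\delta=o(n)$. By \eqref{eq:verdu} and Markov's inequality, there is $t_n=o(n)$ such that the restriction of $(\beta_s^Q-\beta_s^P)/2$ is feasible for $\omega(t_n)$ with probability tending to one. Lemma \ref{lem:giant} then gives $\E|\beta_s^Q-\beta_s^P|^2\to0$. Since $\Risk_n^*$ is nondecreasing,
\begin{equation}\label{eq:delta}
\Risk_n(\hb_\delta)\le\Risk_n^*\big(\sigma/\sqrt{1-\delta}\big)+o(1).
\end{equation}

Let $\hb$ be \eqref{eq:agg}, with $t=\sqrt n$, applied to the estimators $\hb_\delta$ for $\delta=2^{-k}$, $k=1,\dots,\lceil\log_2n\rceil$. Apply Theorem \ref{thm:oracle} conditionally on the network, the effects, the wages outside the largest component and the randomization of the $\hb_\delta$. By Lemma \ref{lem:giant},
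\[
\Risk_n(\hb)\le\min_\delta\Risk_n(\hb_\delta)+o(1).
\]

Part (i) follows from \eqref{eq:delta} with a small fixed $\delta$. For (ii), take $\delta$ of order $n^{-3/5}$, so that $\Delta_n/\delta=o(n)$. Jointly with the network and the effects, the laws of $Y_{1-\delta}$ and $Y$ are within $\delta\,\E\|X_0\beta\|/\sigma=O(\delta\sqrt n)=o(1)$ in total variation. The loss is bounded, so $\Risk_n^*(\sigma/\sqrt{1-\delta})-\Risk_n^*(\sigma)\to0$.

\subsection{Proof of Theorem \ref{thm:positive}}

We work on the whole network until the last step. The letter $c$ denotes constants that do not depend on $n$ or on the radius $R$. We write $\nu(f)$ for the integral of $f$ under $\nu$.

Put $x_i=\mu_i$ and $x_j=-\phi_j$, and let $\pi_0$ be the product prior of $x$. The posterior is $\pi_D\propto e^{-\mathcal H}\pi_0$, where
\begin{gather*}
\mathcal H(x)=\sum_{i,j}e_{ij}(x_i,x_j)+\frac1n\sum_{i,j}\kappa(x_i,-x_j),\\
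e_{ij}(x_i,x_j)=\sum_{s=1}^{d_{ij}}\left[\frac{(y_{ijs}-x_i+x_j)^2}{2\sigma^2}-\ln\kappa(x_i,-x_j)\right].
\end{gather*}
By \eqref{eq:pos}, the cross derivative of $e_{ij}$ lies in $[-cd_{ij},0]$, and that of $\kappa(x_i,-x_j)$ lies in $[-c,0]$. So $e^{-\mathcal H}$ is log-supermodular. By the FKG inequality for densities with respect to a product measure (\citet{KR}), any two bounded increasing functions have nonnegative covariance under $\pi_D$.

We first show that a law close to $\pi_D$ in relative entropy has nearly the same means. We then construct such a law whose means are local.

\subsubsection*{Relative entropy controls the means}

Let $\nu_D$ be any law on $[-1,1]^{n+p}$ that depends on $D$. We claim that
\begin{equation}\label{eq:means}
\E\sum_v|\nu_D(x_v)-\pi_D(x_v)|\le2\sqrt{2(n+p)\,\E\KL(\nu_D\|\pi_D)} .
\end{equation}
For a set $S$ of nodes, let $M_S=\sum_{v\in S}(x_v-\pi_D(x_v))$, and let $M$ be the sum over all nodes. For $\eta>0$, the FKG and Jensen inequalities give
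\[
\pi_D(e^{\eta M})\ge\pi_D(e^{\eta M_S})\,\pi_D(e^{\eta M_{S^c}})\ge\pi_D(e^{\eta M_S}).
\]
By the variational formula for relative entropy,
\[
\eta\max_S\nu_D(M_S)\le\KL(\nu_D\|\pi_D)+\ln\pi_D(e^{\eta M}).
\]
The posterior averages to the prior. By Jensen's inequality and Hoeffding's lemma,
\[
\E\ln\pi_D(e^{\eta M})\le\ln\pi_0\big(e^{\eta\sum_v(x_v-\pi_0(x_v))}\big)\le(n+p)\eta^2/2 .
\]
Optimizing over $\eta$ bounds the sum of the positive parts by half the right side of \eqref{eq:means}. The negative parts are handled in the same way with $-M_S$.

\subsubsection*{Neighborhoods}

Fix $R$ and two distinct nodes. We show that their balls, with effects and wages but without names, converge in total variation to two independent copies of the corresponding trees cut at depth $R$, and are disjoint with probability tending to one.

Fix two such trees, with $k$ workers and $l$ firms other than the roots, and fix their effects. The nodes can be named in $(1+o(1))n^kp^l$ ways. Each of the $k+l$ edges is present exactly once with probability $(1+o(1))\kappa/n$. By the law of large numbers, the probability that no node $v$ of depth less than $R$ has a further edge tends to $\prod_ve^{-\delta_v}$, where $\delta_v$ is the mean number of children of $v$. The density of the two disjoint balls therefore tends to $\gamma^l\prod\kappa\prod_ve^{-\delta_v}$, divided by a symmetry factor. This is the density of two independent trees. Wages have the same conditional law in both models, and Scheff\'e's lemma concludes.

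Given the unnamed balls, the names are drawn uniformly without replacement. So the two balls \emph{with} names are also asymptotically independent in total variation. By exchangeability, this is uniform over pairs of nodes.

\subsubsection*{A local version of the posterior}

The construction combines the Knothe--Rosenblatt representation with the use of a common quantile level, which underlies the convex extension of a submodular function (\citet{Lovasz}, \citet{Bach}).

Number the nodes $1,\dots,n+p$, and let $\chi_v$ be the quantile function of the prior of $x_v$. Consider the density proportional to $\exp(-\mathcal H(\chi(\xi)))$ on the unit cube. Its image under $\chi$ is $\pi_D$, and its relative entropy with respect to Lebesgue measure is $\KL(\pi_D\|\pi_0)$.

Sample from this density by setting $\xi_v=T_v(\zeta_v)$. Here the $\zeta_v$ are independent uniform variables, independent of $D$, and $T_v$ is the conditional quantile function of coordinate $v$ given the earlier ones. The random function $T_v$ is determined by $(D,\zeta_1,\dots,\zeta_{v-1})$. From now on, $x_v=\chi_v(\xi_v)$. This does not change the joint law of $(x,D)$.

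Changing $x_v$ changes $\mathcal H$ by at most $K_v=c+c\sum(1+|y|)$, where the sum runs over the wages observed at $v$. The conditional density of $\xi_v$ thus lies in $[e^{-K_v},e^{K_v}]$. So $T_v$ belongs to the set $\mathcal S_v$ of increasing bijections of $[0,1]$ whose difference quotients lie in this interval. With $\mathcal I(T)=-\int_0^1\ln T'$, the chain rule gives
\[
\E\KL(\pi_D\|\pi_0)=\sum_v\E\,\mathcal I(T_v)<\infty .
\]

Let $\mathcal D_{v,r}$ be the $\sigma$-field of the ball of radius $r$ around $v$, with names. Let $\mathcal F_{v,r}$ also include the $\zeta_w$ for $w$ in that ball (the root included). Let $\mathcal E_{v,r}$ include $\mathcal D_{v,r}$ and only those of these $\zeta_w$ with $w<v$. Define the random probability measure
\[
P_v=\frac1R\sum_{r=1}^R\operatorname{Law}(T_v\mid\mathcal E_{v,r})
\]
on continuous functions. It is carried by $\mathcal S_v$, because $K_v$ is $\mathcal D_{v,1}$-measurable.

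Draw a single further uniform variable $\tau$. Let $S_v(u)$ be the $\tau$-quantile of $T(u)$ when $T\sim P_v$. The inequalities that define $\mathcal S_v$ pass to quantiles, so $S_v\in\mathcal S_v$. Put
\[
\tx_v=\chi_v(S_v(\zeta_v)),\qquad\nu_D=\operatorname{Law}(\tx\mid D).
\]

The variables $(\zeta_w)_{w\ge v}$ are independent of $(T_v,\mathcal E_{v,r})$. Evaluation at $\zeta_v$ therefore maps $\operatorname{Law}(T_v\mid\mathcal E_{v,r})$ to $\operatorname{Law}(\xi_v\mid\mathcal F_{v,r})$. Consequently,
\begin{equation}\label{eq:marg}
\Pr(\tx_v\le\alpha\mid D,\zeta)=\Gamma_v(\alpha):=\frac1R\sum_{r=1}^R\Pr(x_v\le\alpha\mid\mathcal F_{v,r}).
\end{equation}
Integrating out $\zeta$ shows that $\nu_D(x_v)$ is $\mathcal D_{v,R}$-measurable. Since every $\tx_v$ is nondecreasing in $\tau$, we also have
\begin{equation}\label{eq:joint}
\Pr(\tx_i\le\alpha,\ \tx_j\le\alpha'\mid D,\zeta)=\min\{\Gamma_i(\alpha),\Gamma_j(\alpha')\}.
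\end{equation}

\subsubsection*{Bound for $\E\KL(\nu_D\|\pi_0)$}

Given $(D,\tau)$, the function $S_v$ depends only on $\zeta_1,\dots,\zeta_{v-1}$, so the map $\zeta\mapsto(S_v(\zeta_v))_v$ is triangular. The chain rule, convexity in the mixture over $\tau$, and data processing through $\chi$ give
\[
\E\KL(\nu_D\|\pi_0)\le\sum_v\E\,\mathcal I(S_v).
\]

Among all couplings of two laws on a bounded interval, the quantile coupling minimizes the expectation of any convex function of the difference (\citet{CSS}). Extend $-\ln$ from $[e^{-K_v},e^{K_v}]$ to a convex function on the line. For $0\le u<u+\epsilon\le1$, we obtain
\[
\E_\tau\left[-\ln\frac{S_v(u+\epsilon)-S_v(u)}\epsilon\right]\le\int-\ln\frac{T(u+\epsilon)-T(u)}\epsilon\,P_v(dT).
\]
Integrate over $u$ and let $\epsilon\to0$. The integrands are bounded by $K_v$, so $\E_\tau\mathcal I(S_v)\le\int\mathcal I\,dP_v$. The expectation of the right side is $\E\mathcal I(T_v)$. Hence
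\begin{equation}\label{eq:entropy}
\E\KL(\nu_D\|\pi_0)\le\E\KL(\pi_D\|\pi_0).
\end{equation}

\subsubsection*{Bound for $\E[\mathcal H(\tx)-\mathcal H(x)]$}

A $C^2$ function $e(x,x')$ on $[-1,1]^2$ differs from
\[
\iint\partial_{12}e(\alpha,\alpha')\,\mathbf 1\{x\le\alpha,\ x'\le\alpha'\}\,d\alpha\,d\alpha'
\]
by a function of $x$ plus a function of $x'$. This yields the following comparison. Suppose that two random pairs have the same marginals, and that the joint distribution function of the first is at least that of the second minus $\epsilon$. If $-c\le\partial_{12}e\le0$, the mean of $e$ under the first exceeds its mean under the second by at most $4c\epsilon$.

Consider first $e_{ij}$. Condition on the data $D_{ij}$ of the pair, with $d_{ij}>0$. These data belong to $\mathcal F_{i,1}$ and to $\mathcal F_{j,1}$. By \eqref{eq:marg}, $(\tx_i,\tx_j)$ and $(x_i,x_j)$ have the same conditional marginals. Let $\mathcal G_r=\mathcal F_{i,r}\vee\mathcal F_{j,r}$. Because $i$ and $j$ are adjacent, on this event
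\[
\mathcal F_{i,1}\subset\mathcal G_1\subset\mathcal F_{i,2}\subset\mathcal G_2\subset\cdots,
\]
and likewise for $j$. Define $\bar\Gamma_i$ and $\bar\Gamma_j$ as in \eqref{eq:marg}, with $\mathcal G_r$ in place of $\mathcal F_{v,r}$. Then
\[
R\,[\bar\Gamma_i(\alpha)-\Gamma_i(\alpha)]=\sum_{r=1}^R\big[\Pr(x_i\le\alpha\mid\mathcal G_r)-\Pr(x_i\le\alpha\mid\mathcal F_{i,r})\big]
\]
is a sum of distinct increments of one martingale with values in $[0,1]$. The increments are orthogonal, so the sum has conditional second moment at most $1/4$. Thus $\E(|\bar\Gamma_i(\alpha)-\Gamma_i(\alpha)|\mid D_{ij})\le1/(2R)$, and the same holds for $j$. Moreover,
\[
\min\{\bar\Gamma_i(\alpha),\bar\Gamma_j(\alpha')\}\ge\frac1R\sum_{r=1}^R\Pr(x_i\le\alpha,\ x_j\le\alpha'\mid\mathcal G_r).
\]
With \eqref{eq:joint}, this gives
\[
\Pr(\tx_i\le\alpha,\ \tx_j\le\alpha'\mid D_{ij})\ge\Pr(x_i\le\alpha,\ x_j\le\alpha'\mid D_{ij})-1/R .
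\]
By the comparison, the conditional mean of $e_{ij}$ rises by at most $cd_{ij}/R$. The total expected increase is at most $cn/R$.

Consider next $\kappa(x_i,-x_j)$, without conditioning. The variables $\Gamma_i(\alpha)$ and $\Gamma_j(\alpha')$ are $[0,1]$-valued functions of the two named balls and their uniforms, which are asymptotically independent. Hence
\[
\Pr(\tx_i\le\alpha,\ \tx_j\le\alpha')\ge\E[\Gamma_i(\alpha)\Gamma_j(\alpha')]\ge\Pr(x_i\le\alpha)\Pr(x_j\le\alpha')-o(1),
\]
uniformly in $i,j,\alpha,\alpha'$. Since $x_i$ and $x_j$ are independent, the comparison bounds the expected increase of $n^{-1}\sum_{i,j}\kappa$ by $o(n)$.

\subsubsection*{Main argument for Theorem \ref{thm:positive}}

The form of $\pi_D$ implies
\[
\KL(\nu_D\|\pi_D)=\KL(\nu_D\|\pi_0)-\KL(\pi_D\|\pi_0)+\nu_D(\mathcal H)-\pi_D(\mathcal H).
\]
By \eqref{eq:entropy} and the last step, $\E\KL(\nu_D\|\pi_D)\le cn/R+o(n)$. The best $\mathcal D_{v,R}$-measurable approximation of $\pi_D(x_v)$ in mean square is $\E(x_v\mid\mathcal D_{v,R})$, and $\nu_D(x_v)$ is one such approximation. By \eqref{eq:means},
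\begin{equation}\label{eq:local}
\limsup_n\frac1n\sum_v\E\big[\E(\beta_v\mid D)-\E(\beta_v\mid\mathcal D_{v,R})\big]^2\le\frac c{\sqrt R}.
\end{equation}

Let $g_R$ be the local rule that returns the posterior mean of the root effect in the tree cut at depth $R$, and 0 if the ball is not a tree. By exchangeability, names carry no information on $\beta_v$. By convergence in total variation, $g_R$ and $\E(\beta_v\mid\mathcal D_{v,R})$ have the same limiting mean square error, so their mean square distance tends to zero. Thus \eqref{eq:local} also holds with $g_R$. Since $m/(n+p)\to\rho>0$,
\begin{equation}\label{eq:gR}
\lim_{R\to\infty}\limsup_n\big[\Risk_n(g_R)-\Risk_n^*(\sigma)\big]=0 .
\end{equation}

By Lemma \ref{lem:giant}, there is $\epsilon_n\to0$ such that, with probability tending to one, $m\ge\rho n/2$, $\sum_vd_v^2\le Cm$ and $\omega(\sqrt m)\le\epsilon_n$. The proof of Theorem \ref{thm:iff}(d) applies to $\hb^{\rm loc}$ along every sequence of networks with these properties, and hence uniformly over them. So $\Risk_n(\hb^{\rm loc})\le\Risk_n(g_R)+o(1)$ for each $R$. By \eqref{eq:gR}, $\Risk_n(\hb^{\rm loc})-\Risk_n^*(\sigma)\to0$.

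It remains to find the limit. Let $\mathcal C$ be the largest component. Then
\[
\Risk_n^*(\sigma)=\E\Big[\frac1m\sum_{v\in\mathcal C}\V(\beta_v\mid D)-\frac1{m^2}\V\Big(\sum_{v\in\mathcal C}x_v\ \Big|\ D\Big)\Big].
\]
Posterior covariances of the $x_v$ are nonnegative. The last variance is therefore at most that of the sum over all nodes, whose expectation is at most $n+p$. So the second term vanishes in the limit.

For the first term, let $\mathcal C_R$ be the set of nodes whose ball reaches depth $R$. Ball sizes are tight, so $\E|\mathcal C\setminus\mathcal C_R|=o(n)$. Also, $\E|\mathcal C_R|/(n+p)$ tends to the probability that $\mathcal T$ reaches depth $R$, which decreases to $\rho$. We may thus replace $\mathcal C$ by $\mathcal C_R$, $m$ by $\rho(n+p)$, and the posterior mean by $g_R$, with an error that vanishes as $n\to\infty$ and then $R\to\infty$. For fixed $R$, the resulting expression converges to
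\[
\rho^{-1}\E\big[(g_R-\beta_o)^2\,\mathbf 1\{\mathcal T\text{ reaches depth }R\}\big].
\]
By martingale convergence, this tends to $\E[\V(\beta_o\mid\mathcal T)\mid\mathcal T\text{ is infinite}]$ as $R\to\infty$. \qed

\end{document}
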